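\documentclass[12pt]{article}
\usepackage[a4paper,margin=2.5cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}

\newcommand{\xb}{{\bm{x}}}
\newcommand{\ub}{{\bm{u}}}
\newcommand{\Ub}{{\bm{U}}}
\newcommand{\vb}{{\bm{v}}}
\newcommand{\bb}{{\bm{b}}}
\newcommand{\zb}{{\bm{z}}}
\newcommand{\alphab}{{\bm{\alpha}}}
\newcommand{\betab}{{\bm{\beta}}}
\newcommand{\thetab}{{\bm{\theta}}}
\newcommand{\R}{\mathbb{R}}

\begin{document}

\title{Identifiability of semiparametric mixtures of experts based on a single covariate value}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A mixture of experts (MoE) model can be made robust by letting the error distribution of each expert be an unknown Gaussian scale mixture. Oh, Lachos and Seo proved that this model is identifiable when distinct error distributions have characteristic functions with different rates of decay. We give a short, self-contained proof of their theorem at full strength. Two parameter sets are compared at one suitably chosen covariate value, where a single average matches their experts and a logarithm matches their gates. No induction over components and no variation of the covariate is needed. As a complement, we show by example that their consistency theorem needs a further hypothesis, and we prove a corrected version.
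\end{abstract}

\noindent{\small\textbf{\textit{Keywords:}} Mixture of experts, Identifiability, Gaussian scale mixture, Consistency}

\section{Introduction}\label{sec:intro}

The mixture of experts (MoE) model of \citet{jacobs} describes a heterogeneous population by several regression functions, combined with weights that change with the covariates. The fitted experts can be interpreted only if the conditional distribution of the response determines them, so identifiability is the first theoretical question for any version of the model.

Earlier work has answered this question in several settings. For example, \citet{jiang} treated parametric experts, and \citet{hennig} studied Gaussian linear regressions with constant weights. Unknown error densities were allowed by \citet{hunter} and \citet{ma}, with constant weights and nonparallel regression functions. More recently, \citet{ols} introduced an MoE model in which every expert has its own Gaussian scale mixture error distribution. Their identifiability theorem (their Theorem~1) permits any number of experts, including parallel ones, and their consistency argument rests on it. Their proof, the only one known to us, has two stages. A lemma on univariate mixtures is first obtained by eliminating blocks of components one after another. The lemma is then applied throughout a neighborhood in the covariate space, on which the resulting permutation must be shown to be constant.

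In this paper, we replace both stages by one short argument. Two parameter sets involve only finitely many coefficient vectors, so there is a covariate vector $\xb$ at which distinct coefficient vectors have distinct linear predictors. The whole comparison can be made at this $\xb$. The complete proof is Appendix~A, and it depends on none of our other results. We also explain, separately, what identifiability does and does not imply for maximum likelihood estimation in this model.

Section~\ref{sec:review} fixes the notation and recalls the earlier ideas that we use. Section~\ref{sec:proposed} states the results and compares the two proofs, and Section~\ref{sec:disc} contains closing remarks. The proofs follow in the appendices.

\section{Literature Review}\label{sec:review}

\subsection{Gaussian scale mixture distributions}

For a probability distribution $G$ on $(0,\infty)$, the centered Gaussian scale mixture has density and characteristic function
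\[
f_G(y)=\int\frac1\sigma\,\phi\!\left(\frac y\sigma\right)dG(\sigma),
\qquad
\Psi_G(t)=\int e^{-\sigma^2t^2/2}\,dG(\sigma),
\]
where $\phi$ is the standard normal density. The function $\Psi_G$ is continuous and strictly positive, and it determines $G$ by the uniqueness of Laplace transforms. Student's $t$ densities are examples \citep{andrews}.

\subsection{Mixture of experts}

Write $Y$ for the response and $\Ub\in\R^p$ for the covariates, and put $\xb=(1,\ub^\top)^\top$. The model of \citet{ols} has parameter $\thetab=\{\alphab_k,\betab_k,G_k\}_{k=1}^K$ and conditional density
\begin{equation}\label{eq:model}
p_\thetab(y\mid\xb)=\sum_{k=1}^K\pi(\xb;\alphab_k)\,f_{G_k}(y-\xb^\top\betab_k),
\qquad
\pi(\xb;\alphab_k)=\frac{\exp(\xb^\top\alphab_k)}{\sum_{j=1}^K\exp(\xb^\top\alphab_j)},
\end{equation}
with $\alphab_k,\betab_k\in\R^{p+1}$ and $\alphab_K=\bm0$. We call the pair $(\betab_k,G_k)$ an \emph{expert} and $\pi(\xb;\alphab_k)$ its \emph{weight} at $\xb$. A \emph{relabeling} of $\thetab$ permutes the components and then subtracts the new last gating vector from every gating vector. It leaves \eqref{eq:model} unchanged.

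\subsection{Identifiability of finite mixtures}

\citet{teicher} introduced the device of dividing a mixture identity by its dominant transform, and \citet{yakowitz} recast identifiability as linear independence of the components. \citet{holzmann} applied these ideas to elliptical distributions, including normal scale mixtures, through the decay of their characteristic generators. Step~2 of our proof is an argument of this kind, finished by the classical mean value of a trigonometric sum. We claim no novelty for those tools.

For regression mixtures, avoiding the hyperplanes on which two regression functions meet is also standard; see \citet{hennig}, and \citet{do} for a general separation condition with constant weights. \citet{ols} use it within each of the two parameter sets. We separate the coefficient vectors of both sets from one another, \emph{including the gating vectors}, which is why one covariate value is enough.

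\section{Proposed Method}\label{sec:proposed}

\subsection{Identifiability}

All mixing distributions are taken from a given class $\mathcal G$. The conditions below are those of \citet{ols}, with the same numbering. Only the first three concern identifiability.

\medskip
\noindent\textbf{Assumptions.}
\begin{enumerate}
\item[(A1)] The support of $\Ub$ has nonempty interior in $\R^p$.
\item[(A2)] No two of $\betab_1,\ldots,\betab_K$ are equal.
\item[(A3)] If $G\ne G'$ belong to $\mathcal G$, then $\Psi_{G'}(t)/\Psi_G(t)$ tends either to $0$ or to $\infty$ as $|t|\to\infty$.
\item[(A4)] For some $\ell>0$ and $M<\infty$, each $G\in\mathcal G$ is carried by $[\ell,\infty)$ and has $\int\log\sigma\,dG(\sigma)\le M$.
\item[(A5)] The coefficients $\{\alphab_k,\betab_k\}_{k=1}^K$ range over a compact set $\mathcal T$.
\end{enumerate}

The following is the identifiability theorem of \citet{ols}. As in their proof, (A2) applies to both parameter sets, since otherwise an expert could simply be listed twice.

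\begin{theorem}\label{thm:ident}
Assume \textup{(A1)}--\textup{(A3)}. Let $\{\alphab_k,\betab_k,G_k\}_{k=1}^K$ and $\{\tilde\alphab_j,\tilde\betab_j,\tilde G_j\}_{j=1}^{\tilde K}$ define the same conditional density \eqref{eq:model} at every $\ub$ in the support of $\Ub$. Then $\tilde K=K$ and, for some permutation $\tau$,
\[
\betab_k=\tilde\betab_{\tau(k)},\qquad
G_k=\tilde G_{\tau(k)},\qquad
\alphab_k=\tilde\alphab_{\tau(k)}-\tilde\alphab_{\tau(K)},
\qquad k=1,\ldots,K.
\]
\end{theorem}

\begin{proof}
See Appendix~A.
\end{proof}

Two choices account for the simplification. First, at the selected $\xb$, equality of linear predictors already means equality of coefficient vectors. This removes the neighborhood, the continuity argument for the permutation, and the recovery of affine functions from their values on an open set. Second, we subtract the two mixtures and need only rule out \emph{one} surviving expert, the one whose characteristic function decays most slowly. This removes the induction over blocks, the mean-square identity, the return from Fourier transforms to discrete measures, and the assembly of blockwise bijections. The univariate lemma of \citet{ols} is not used.

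\subsection{Consistency}

Let $(Y_i,\Ub_i)$, $i\ge1$, be independent copies of $(Y,\Ub)$ under a true parameter $\thetab_0$, with $K$ known. The log-likelihood $L_n(\thetab)=\sum_{i=1}^n\log p_\thetab(Y_i\mid\bm X_i)$, where $\bm X_i=(1,\Ub_i^\top)^\top$, is maximized over $\mathcal T\times\mathcal G^K$. Mixing distributions carry the topology of weak convergence.

Theorem~2 of \citet{ols} asserts that every global maximizer is consistent up to relabeling under (A1)--(A5), provided that
\begin{equation}\label{eq:mom}
\mathbb E_0\|\Ub\|^2+\mathbb E_0Y^2<\infty
\end{equation}
and that $\Ub$ has a bounded density $h_0$ with $\mathbb E_0[-\log h_0(\Ub)]<\infty$. Its proof invokes \citet{kiefer}, whose identifiability condition concerns the \emph{completed} parameter space. However, (A3) need not pass to the closure of $\mathcal G$, and Proposition~\ref{prop:counter} below shows that the assertion can fail for this reason. Either of two further hypotheses restores it.

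\begin{theorem}\label{thm:cons}
Assume \textup{(A1)}, \textup{(A4)}, \textup{(A5)} and \eqref{eq:mom}, and let $\thetab_0$ satisfy \textup{(A2)}. Suppose in addition that either
\begin{enumerate}
\item[\textup{(a)}] $\mathcal G$ is weakly closed and satisfies \textup{(A3)}, or
\item[\textup{(b)}] the slope vectors of the $K$ true experts are pairwise distinct.
\end{enumerate}
Then, with probability one, every sequence $\thetab_n\in\mathcal T\times\mathcal G^K$ with $L_n(\thetab_n)\ge L_n(\thetab_0)$ converges to $\thetab_0$ up to relabeling.
\end{theorem}

\begin{proof}
See Appendix~B.
\end{proof}

Part (b) does not require (A3), so $\mathcal G$ may contain every distribution allowed by (A4). Its hypothesis is the nonparallel condition used for constant weights by \citet{hunter} and \citet{ma}; see also \citet{kitamura}.

\begin{proposition}\label{prop:counter}
There is a model with $K=3$, $p=1$ and $\Ub$ uniform on $[0,1]$ that satisfies \textup{(A1)}--\textup{(A5)} and \eqref{eq:mom} and has the following property. On events $E_n$ with $\limsup_n\mathbb P_0(E_n)\ge1/2$, there is a global maximizer of $L_n$ whose gating coefficients are bounded away from those of every relabeling of $\thetab_0$.
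\end{proposition}

\begin{proof}
See Appendix~C.
\end{proof}

The construction starts from a mixture of three $t$ densities with different centers that is itself a centered Gaussian scale mixture. Hence it also shows that (A3) cannot be deleted from Theorem~\ref{thm:ident}. Cancellation between Gaussian locations and scales is studied systematically, for compactly supported mixing measures, by \citet{nguyen}.

\section{Discussion}\label{sec:disc}

The proof of Theorem~\ref{thm:ident} uses little of the model. Assumption (A1) enters only through the fact that finitely many hyperplanes do not cover the support of $\Ub$. The theorem therefore also holds for polynomial designs $\Ub=(S,S^2,\ldots,S^p)^\top$ in which $S$ has infinite support. The Gaussian kernel enters only through the fact that $\Psi_G$ has no zeros, and the logistic form of the gate only through positivity and the last display of the proof. It would be of interest to find a necessary and sufficient replacement for (A3) when some experts are parallel.

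\section*{Appendix A: Proof of Theorem \ref{thm:ident}}

\paragraph{Step 1: One covariate value.}
Let $V$ be the finite set of all vectors $\betab_k$, $\tilde\betab_j$, $\alphab_k$ and $\tilde\alphab_j-\tilde\alphab_{j'}$. For distinct $\vb,\vb'\in V$, the equation $\xb^\top\vb=\xb^\top\vb'$ confines $\ub$ to a hyperplane or to the empty set. By (A1), we can therefore fix one $\ub$ in the support of $\Ub$ such that
\begin{equation}\label{eq:inj}
\vb\mapsto\xb^\top\vb\quad\text{is injective on }V.
\end{equation}

\paragraph{Step 2: The experts.}
Let $w(\betab,G)$ be the total weight at $\xb$ of the expert $(\betab,G)$ in the first mixture minus its total weight in the second, an absent expert having weight zero. The two mixtures have the same characteristic function, so
\[
\sum_{(\betab,G)}w(\betab,G)\,e^{it\xb^\top\betab}\,\Psi_G(t)=0,\qquad t\in\R.
\]
Suppose that $w\not\equiv0$. Since (A3) orders $\mathcal G$ linearly by rate of decay, among the finitely many experts with $w\ne0$ there is one, $(\betab_*,G_*)$, whose $\Psi_{G_*}$ decays most slowly. Division by $e^{it\xb^\top\betab_*}\Psi_{G_*}(t)$ gives
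\[
w(\betab_*,G_*)+\sum_{\betab\ne\betab_*}w(\betab,G_*)\,e^{it\xb^\top(\betab-\betab_*)}\longrightarrow0
\qquad(t\to\infty).
\]
Average over $t\in[0,T]$ and let $T\to\infty$. Every frequency $\xb^\top(\betab-\betab_*)$ is nonzero by \eqref{eq:inj}, so every exponential averages to zero. This leaves $w(\betab_*,G_*)=0$, a contradiction. Hence $w\equiv0$.

\paragraph{Step 3: The gates.}
All weights are positive, so the two mixtures have the same experts, with the same weights at $\xb$. By (A2), neither mixture repeats an expert. Thus $\tilde K=K$, and for some permutation $\tau$ we have $(\betab_k,G_k)=(\tilde\betab_{\tau(k)},\tilde G_{\tau(k)})$ and $\pi(\xb;\alphab_k)=\pi(\xb;\tilde\alphab_{\tau(k)})$. Consequently,
\[
\xb^\top\alphab_k
=\log\frac{\pi(\xb;\alphab_k)}{\pi(\xb;\alphab_K)}
=\xb^\top\bigl(\tilde\alphab_{\tau(k)}-\tilde\alphab_{\tau(K)}\bigr),
\]
and \eqref{eq:inj} gives $\alphab_k=\tilde\alphab_{\tau(k)}-\tilde\alphab_{\tau(K)}$. \qed

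\section*{Appendix B: Proof of Theorem \ref{thm:cons}}

Let $\bar{\mathcal G}$ be the weak closure of $\mathcal G$, and put $\Xi=\mathcal T\times\bar{\mathcal G}^K$. Let $\Xi_0$ consist of those $\thetab\in\Xi$ that give the true conditional density at every $\ub$ in the support of $\Ub$. The following lemma is the argument of \citet{wald}, in the form that allows nonidentifiability \citep{redner}.

\begin{lemma}\label{lem:wald}
Under \textup{(A4)}, \textup{(A5)} and \eqref{eq:mom}, the space $\Xi$ is compact and $L_n$ is continuous on it. With probability one, every sequence $\thetab_n\in\Xi$ with $L_n(\thetab_n)\ge L_n(\thetab_0)$ approaches $\Xi_0$.
\end{lemma}

\begin{proof}
Markov's inequality for $\log(\sigma/\ell)$ shows that $\mathcal G$ is tight, so $\Xi$ is a compact metrizable space. On $\sigma\ge\ell$, the kernel $\sigma^{-1}\phi(y/\sigma)$ is bounded, continuous and uniformly Lipschitz in $y$. Hence $p_\thetab(y\mid\xb)$ is jointly continuous and takes values in $(0,1/\ell]$. Moreover, $f_G(y)\ge f_G(0)e^{-y^2/(2\ell^2)}$, and $-\log\pi(\xb;\alphab_k)$ grows at most linearly in $\ub$. Thus $\log p_{\thetab_0}$ is integrable by \eqref{eq:mom}, and the functions $m_\thetab=\log(p_\thetab/p_{\thetab_0})$ have a common integrable upper bound.

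If $\thetab\notin\Xi_0$, then $\mathbb E_0m_\thetab<0$ by continuity of the densities and Jensen's inequality. By monotone convergence, $\thetab$ has a neighborhood $N$ with $\mathbb E_0\sup_{\thetab'\in N}m_{\thetab'}<0$. Finitely many such neighborhoods cover the points at distance at least $1/r$ from $\Xi_0$. By the strong law of large numbers, almost surely $L_n<L_n(\thetab_0)$ on all of them for all large $n$. Taking $r=1,2,\ldots$ completes the proof.
\end{proof}

It remains to show that every $\tilde\thetab\in\Xi_0$ is a relabeling of $\thetab_0=\{\alphab_k,\betab_k,G_k\}_{k=1}^K$.

In case (a), $\bar{\mathcal G}=\mathcal G$. Steps 1 and 2 of Appendix~A do not use (A2), so the $K$ true experts all occur among the $K$ experts of $\tilde\thetab$. Hence $\tilde\thetab$ satisfies (A2), and Theorem~\ref{thm:ident} applies.

In case (b), write $\betab_k=(c_k,\bb_k^\top)^\top$, and similarly for $\tilde\betab_j$. Fix $t\ne0$, equate the two conditional characteristic functions, and multiply by both denominators of the gates. This gives a linear relation among functions $\ub\mapsto e^{\ub^\top\zb}$, $\zb\in\mathbb C^p$, on a nonempty open set. Distinct exponentials are linearly independent on such a set, and an expert with slope $\bb$ contributes only terms with $\operatorname{Im}\zb=t\bb$. The terms belonging to each slope therefore cancel separately, so that, on this open set,
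\[
\pi(\xb;\alphab_k)\,e^{itc_k}\Psi_{G_k}(t)
=\sum_{j:\,\tilde\bb_j=\bb_k}\pi(\xb;\tilde\alphab_j)\,e^{it\tilde c_j}\Psi_{\tilde G_j}(t).
\]
The left side is nonzero. Hence the $K$ disjoint index sets on the right are nonempty, and each is a singleton $\{\tau(k)\}$. Letting $t\to0$ shows that the weights agree, and their log-ratios give $\alphab_k=\tilde\alphab_{\tau(k)}-\tilde\alphab_{\tau(K)}$. After the weights are cancelled, taking moduli gives $G_k=\tilde G_{\tau(k)}$, and then $c_k=\tilde c_{\tau(k)}$. \qed

\section*{Appendix C: Proof of Proposition \ref{prop:counter}}

\paragraph{Step 1: An identity among scale mixtures.}
Let $A$ and $B$ be the mixing distributions of the scaled $t_3$ densities
\[
f_A(y)=\frac{16}{\pi(4+y^2)^2},\qquad f_B(y)=\frac{6\sqrt3}{\pi(3+y^2)^2},
\]
for which $\Psi_A(t)=(1+2|t|)e^{-2|t|}$ and $\Psi_B(t)=(1+\sqrt3|t|)e^{-\sqrt3|t|}$. We claim that there is a mixing distribution $C$ with
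\begin{equation}\label{eq:C}
f_C(y)=\tfrac34f_B(y)+\tfrac18f_A(y-1)+\tfrac18f_A(y+1).
\end{equation}
With $z=y^2+3$, the right side equals
\[
\frac2\pi\left\{\frac{9\sqrt3}{4z^2}+\frac{2z^2+16z-16}{(z^2+16)^2}\right\}
=\frac2\pi\int_0^\infty e^{-rz}
\left\{\frac{9\sqrt3}{4}r+\frac32r\cos4r+2r\sin4r+\frac18\sin4r\right\}dr.
\]
The sum of the three trigonometric terms is at most $\frac52r+\frac12r=3r$ in absolute value, and $9\sqrt3/4>3$. The right side of \eqref{eq:C} is therefore a positive mixture of the functions $e^{-ry^2}$. It is also a probability density, so the substitution $r=1/(2\sigma^2)$ proves the claim. Note that $\Psi_A/\Psi_B\to0$ and $\Psi_C/\Psi_B\to3/4$ as $|t|\to\infty$.

\paragraph{Step 2: Two parameters with the same distribution.}
Let $G^s$ be the law of $\sqrt{\sigma^2+s}$ for $\sigma\sim G$, so that $\Psi_{G^s}(t)=e^{-st^2/2}\Psi_G(t)$. The class
\[
\mathcal F=\{A^s,B^s,C^s:1\le s\le2\}
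\]
consists of three disjoint compact arcs. It satisfies (A4), because its members are carried by $[1,\infty)$ and have bounded second moments. When two superscripts differ, the Gaussian factors decide the limit in (A3). Hence a subclass of $\mathcal F$ satisfies (A3) whenever it does not contain both $B^s$ and $C^s$ for the same $s$.

Let $\Ub$ be uniform on $[0,1]$. Define two parameters with all expert and gating slopes zero and with expert intercepts $(-1,1,0)$:
\begin{align*}
\thetab_B^s:&\quad\text{mixing distributions }(A^s,A^s,B^s),\quad\text{weights }\bigl(\tfrac5{16},\tfrac5{16},\tfrac38\bigr),\\
\thetab_C^s:&\quad\text{mixing distributions }(A^s,A^s,C^s),\quad\text{weights }\bigl(\tfrac14,\tfrac14,\tfrac12\bigr).
\end{align*}
By \eqref{eq:C}, convolved with a normal density, they define the same law $P_s$, which satisfies \eqref{eq:mom}. Let $\mathcal T$ be a compact neighborhood of their two coefficient sets on which (A2) holds.

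Up to relabeling, no other $\thetab\in\mathcal T\times\mathcal F^3$ gives $P_s$. Indeed, use \eqref{eq:C} to replace each expert of type $C$ in such a $\thetab$ by three experts of types $A$ and $B$. Step~2 of Appendix~A uses neither (A2) nor the logistic form of the weights. It shows that the expanded mixture has the experts and weights of $\thetab_B^s$ at all but finitely many $\ub$. Thus each expert of $\thetab$ has slope zero and is one of $(\pm1,A^s)$, $(0,B^s)$ and $(0,C^s)$, where we list intercepts only. The last of these has total weight at most $1/2$, so it supplies at most $1/16$ of the weight $5/16$ required at each of $\pm1$. Hence both experts $(\pm1,A^s)$ occur in $\thetab$. The third expert is $(0,B^s)$ or $(0,C^s)$, and the weights are then forced.

\paragraph{Step 3: Choice of the model.}
A function that is continuous in a parameter from a compact Euclidean set and measurable in the data has a measurable maximizer \citep[Lemma~2]{jennrich}. Let $\hat\thetab_n$ be such a maximizer of $L_n$ over $\mathcal T\times\mathcal F^3$, and let $\hat s_{nk}$ be the superscript of its $k$th mixing distribution. Under $P_1$, the countably many variables $\hat s_{nk}$ have countably many atoms in all. Fix $s\in[1,2]$ that is not one of them. Since $P_s$ and $P_1$ have positive densities on $\R\times[0,1]$, we also have $\hat s_{nk}\ne s$ for all $n$ and $k$, almost surely under $P_s$.

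By Lemma~\ref{lem:wald}, under $P_s$ the sequence $\hat\thetab_n$ approaches the finite set of relabelings of $\thetab_B^s$ and $\thetab_C^s$. Fix a small $\delta>0$. For at least one letter $D\in\{B,C\}$, the events $E_n$ that $\hat\thetab_n$ is within $\delta$ of a relabeling of $\thetab_D^s$ have probabilities with upper limit at least $1/2$. Let $H$ be the other letter, and take
\[
\mathcal G=\{A^r:1\le r\le2\}\cup\{D^r:1\le r\le2,\ r\ne s\}\cup\{H^s\},
\qquad
\thetab_0=\thetab_H^s.
\]
This model satisfies (A1)--(A5), and its true law is $P_s$. If $\delta$ is small enough, then on $E_n$ the estimator $\hat\thetab_n$ uses only the arcs $A$ and $D$. After a null set is discarded, its superscripts all differ from $s$. It therefore lies in $\mathcal T\times\mathcal G^3$ and maximizes $L_n$ there, because it does so over the larger set $\mathcal T\times\mathcal F^3$. Finally, $(\frac5{16},\frac5{16},\frac38)$ is not a permutation of $(\frac14,\frac14,\frac12)$. For small $\delta$, the gating coefficients of $\hat\thetab_n$ are thus bounded away on $E_n$ from those of every relabeling of $\thetab_0$. \qed

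\end{document}
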